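# The Five Associative Products for Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in how many ways two coherent choice functions on finite spaces can be combined into a joint one, if the combination must be associative and commute with marginalization. We assume no independence, symmetry, monotonicity or continuity. Up to infinitesimal differences in price, there are exactly five ways: unknown interaction, the forward and backward irrelevant products, the strong product, and a complete product that binary preferences cannot express. For coherent lower previsions, exactly the first four remain. Only the last two are compatible with epistemic independence, and for E-admissible marginals all but the first imply S-independence. We also explain why the independent natural extension is not on the list.

**Keywords:** choice function, set of desirable gamble sets, associativity, strong product, epistemic independence, S-independence

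## 1. Introduction

Van Camp, Blackwell and Konek [16, 17] build joint choice functions from local ones by means of the independent natural extension. In [16] they draw attention to three features that make such a construction usable: it can be carried out in stages, it behaves well under marginalization, and it can be computed from the binary models that represent the marginals. They also hope that choice functions will bring some unity to the many concepts of independence. We take the first two features as axioms, with marginalization allowed *inside* a factor, and ask which constructions satisfy them. There are exactly five, and the third feature then holds automatically.

Earlier work lists and compares products of imprecise models [3, 7], or justifies the strong product by additional assessments about given variables [4, 19]. We know of no result showing that such a list is complete. For precise probabilities, Bloch and Fritz [2] recently showed that compatibility with maps singles out the product measure. The idea of classifying associative products comes from non-commutative probability [1, 13], where Muraki also arrives at five, although for different objects and by different methods.

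Sections 2 and 3 contain the background, and the new results start in Section 4. All proofs are collected at the end.

## 2. Sets of Desirable Gamble Sets

All possibility spaces are finite and non-empty. A *gamble* on $\mathscr X$ is a real-valued function, and $f>0$ means that $f\ge0$ and $f\ne0$. A *gamble set* is a finite non-empty set of gambles. A set of desirable gambles $D$ is *coherent* if it excludes $0$, contains every $f>0$, and is closed under positive linear combinations. We let $K_D$ be the collection of gamble sets that meet $D$.

Coherent choice functions correspond to coherent sets of desirable gamble sets, which we call *models* for short. The following result may serve as their definition.

**Theorem 1 (Representation [5, Theorem 9])** *A set $K$ of gamble sets is coherent if and only if $K=\bigcap_{D\in\mathbf D}K_D$ for some non-empty set $\mathbf D$ of coherent sets of desirable gambles, which is then said to represent $K$. The largest such set is $\mathbf D(K):=\{D\text{ coherent}:K\subseteq K_D\}$.*

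We identify a gamble on $\mathscr X$ with its cylindrical extension to $\mathscr X\times\mathscr Y$. The marginal $\operatorname{marg}_XK$ of a joint model consists of its gamble sets that depend only on $X$. It is represented by the marginals of the elements of any representation of $K$.

**Definition 2 (Epistemic independence [16])** *A model $K$ on $\mathscr X\times\mathscr Y$ is* epistemically independent *if $A\in K\Leftrightarrow\{\mathbb I_Ef:f\in A\}\in K$ whenever $A$ is a gamble set on one variable and $E$ is a non-empty event about the other. It satisfies the* stronger requirement *if this remains true when $E$ may vary with $f$.*

**Credal Sets** Let $\Sigma_{\mathscr X}$ be the simplex of mass functions on $\mathscr X$, with the total variation distance $d$. By a *credal set* we mean a non-empty compact convex $C\subseteq\Sigma_{\mathscr X}$, with lower expectation $\underline E_C(f):=\min_{p\in C}E_p(f)$. We use the following standard facts [18]. For coherent $D$, the set $C(D):=\{p:(\forall f\in D)\,E_p(f)\ge0\}$ is a credal set, and
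$$\underline E_{C(D)}(f)=\sup\{\mu:f-\mu\in D\}.\tag{1}$$
For any credal set $C$, the set $D_C:=\{f:f>0\text{ or }\underline E_C(f)>0\}$ is coherent, and $C(D_C)=C$. The *E-admissible* model of a non-empty $\mathscr M\subseteq\Sigma_{\mathscr X}$ is $K_{\mathscr M}:=\bigcap_{p\in\mathscr M}K_{D_{\{p\}}}$.

## 3. Models up to Infinitesimals

Two models can differ in ways that are not worth any real amount to the agent, as with the infinitesimally biased coin of [16, Example 5]. We will disregard such differences.

**Definition 3 (Equivalence)** *We write $K_1\simeq K_2$ if, for all $\varepsilon>0$ and all $A$ in either model, $\{f+\varepsilon:f\in A\}$ belongs to the other.*

The credal sets on $\mathscr X$ form a compact space under the Hausdorff distance.

**Definition 4 (Family)** *A* family *is a non-empty closed collection of credal sets that contains all credal subsets of its members.*

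We write ${\downarrow}\mathbf S$ for the collection of credal subsets of members of $\mathbf S$. By compactness, the smallest family that includes a non-empty $\mathbf S$ is ${\downarrow}\overline{\mathbf S}$. Maps and Markov kernels act on mass functions by push-forward, and hence on credal sets and on families. Let
$$\mathbf C(K):=\{C:(\forall A\in K)(\exists f\in A)\,\underline E_C(f)\ge0\},\qquad K_{\mathbf F}:=\bigcap_{C\in\mathbf F}K_{D_C}.$$
The next result is a variation on the representation of Archimedean models by closed sets of lower previsions [5, 6].

**Proposition 5** *For all models $K$, $K_1$ and $K_2$:*

1. *$\mathbf C(K)={\downarrow}\{C(D):D\in\mathbf D(K)\}$, and this is a family.*
2. *If $\mathbf D$ represents $K$, then $\mathbf C(K)$ is the smallest family containing $C(D)$ for all $D\in\mathbf D$. In particular, $\mathbf C(K_{\mathbf F})=\mathbf F$ for every family $\mathbf F$.*
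3. *$K_1\simeq K_2$ if and only if $\mathbf C(K_1)=\mathbf C(K_2)$.*
4. *$\mathbf C(\operatorname{marg}_XK)$ consists of the $X$-marginals of the members of $\mathbf C(K)$.*

## 4. Product Rules

**Definition 6 (Product rule)** *A* product rule *assigns to any models $K$ and $K'$, on any spaces $\mathscr X$ and $\mathscr Y$, a model $K\boxtimes K'$ on $\mathscr X\times\mathscr Y$, in such a way that:*

R1. *the marginals of $K\boxtimes K'$ are equivalent to $K$ and $K'$;*

R2. *if $\mathscr X=\mathscr X_1\times\mathscr X_2$ and $i\in\{1,2\}$, then $\operatorname{marg}_{X_i,Y}(K\boxtimes K')\simeq(\operatorname{marg}_{X_i}K)\boxtimes K'$, and likewise in the second argument.*

*The rule is* associative *if moreover*

R3. $(K\boxtimes K')\boxtimes K''\simeq K\boxtimes(K'\boxtimes K'')$.

Axiom R2 says that a detail on which none of our options depend may be discarded before or after combining the models, with the same result. Any rule that satisfies the axioms with equality is of course covered.

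**Proposition 7** *Every product rule induces an operation on families, determined by $\mathbf C(K)\boxtimes\mathbf C(K')=\mathbf C(K\boxtimes K')$. The marginals of $\mathbf F\boxtimes\mathbf F'$ are $\mathbf F$ and $\mathbf F'$, and*
$$(\varphi\times\psi)(\mathbf F\boxtimes\mathbf F')=\varphi\mathbf F\boxtimes\psi\mathbf F'\quad\text{for all maps }\varphi\text{ and }\psi.\tag{2}$$
*Conversely, every operation with these two properties is induced by a product rule. The rule is associative if and only if the operation is.*

We identify rules that induce the same operation, that is, rules whose values are always equivalent. As an argument of $\boxtimes$, a credal set $C$ stands for ${\downarrow}\{C\}$, and a mass function for its singleton. We write $P\in\mathbf F$ for $\{P\}\in\mathbf F$. We write $\mathbf F_1\subseteq_\delta\mathbf F_2$ if each member of $\mathbf F_1$ lies in the closed $\delta$-neighbourhood of some member of $\mathbf F_2$.

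Even without associativity, product rules are very regular.

**Proposition 8** *Every product rule has the following properties, the first three in either argument.*

1. *$(\mathbf F_1\cup\mathbf F_2)\boxtimes\mathbf F'=(\mathbf F_1\boxtimes\mathbf F')\cup(\mathbf F_2\boxtimes\mathbf F')$. In particular, $\boxtimes$ is monotone.*
2. *If $\mathbf F_1\subseteq_\delta\mathbf F_2$, then $\mathbf F_1\boxtimes\mathbf F'\subseteq_\delta\mathbf F_2\boxtimes\mathbf F'$.*
3. *$(\kappa\times\mathrm{id})(\mathbf F\boxtimes\mathbf F')\subseteq\kappa\mathbf F\boxtimes\mathbf F'$ for every Markov kernel $\kappa$.*
4. *If $\mathbf D$ and $\mathbf D'$ represent $K$ and $K'$, then $K\boxtimes K'\simeq\bigcap\{K_D\boxtimes K_{D'}:D\in\mathbf D,\ D'\in\mathbf D'\}$.*

Let $u_G$ be the uniform mass function on $G$, let $\delta_x$ be the point mass at $x$, and let $p\otimes q$ be the product of $p$ and $q$. The credal set
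$$W(G,J):=u_G\otimes\Sigma_J=\{u_G\otimes q:q\in\Sigma_J\}$$
describes a fair die together with a completely unknown parameter. Every polytope of mass functions with rational vertices is the image of some $W(\mathbb Z_N,J)$ under a map: let $J$ index the vertices and let $N$ be a common denominator. A similar separation of chance from ignorance is used in [11].

We write $\boxtimes_1\subseteq\boxtimes_2$ if $\mathbf F\boxtimes_1\mathbf F'\subseteq\mathbf F\boxtimes_2\mathbf F'$ for all families.

**Lemma 9** *For product rules, $\boxtimes_1\subseteq\boxtimes_2$ holds as soon as it holds for all pairs of rational polytopes, or for all pairs of credal sets of the form $W(\mathbb Z_N,J)$.*

## 5. The Five Products

**Definition 10** *For credal sets $C$ on $\mathscr X$ and $C'$ on $\mathscr Y$, consider the credal sets*
$$\begin{aligned}
C\bowtie C'&:=\{P:P_X\in C,\ P_Y\in C'\}&&\text{(unknown interaction)},\\
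C\triangleright C'&:=\{p(x)q_x(y):p\in C,\text{ all }q_x\in C'\}&&\text{(forward product)},\\
C\triangleleft C'&:=\{p_y(x)q(y):q\in C',\text{ all }p_y\in C\}&&\text{(backward product)},\\
C\odot C'&:=\operatorname{conv}\{p\otimes q:p\in C,\ q\in C'\}&&\text{(strong product)}.
\end{aligned}$$
*We extend each of these operations $\circ$ to families by $\mathbf F\circ\mathbf F':={\downarrow}\{C\circ C':C\in\mathbf F,\ C'\in\mathbf F'\}$. The* complete product *is*
$$\mathbf F\ast\mathbf F':=\{C\otimes q:C\in\mathbf F,\ q\in\mathbf F'\}\cup\{p\otimes C':p\in\mathbf F,\ C'\in\mathbf F'\}.$$

The four operations on credal sets are classical [3, 18], and the forward product also underlies Peng's notion of independence [14]. The complete product collects the credal sets with the right marginals *all* of whose elements factorize. That such a set must have a precise marginal was observed by De Campos and Moral [7].

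**Proposition 11** *The operations $\bowtie$, $\triangleright$, $\triangleleft$, $\odot$ and $\ast$ are associative product rules.*

**Theorem 12 (Classification)** *Every associative product rule is exactly one of $\bowtie$, $\triangleright$, $\triangleleft$, $\odot$ and $\ast$.*

Two coins are enough to tell the rules apart. Let $\Delta_G$ be the uniform mass function on the diagonal of $G\times G$. For a two-element $G$, the table shows whether $\Delta_G$ belongs to the product.

| marginals | $\bowtie$ | $\triangleright$ | $\triangleleft$ | $\odot$ | $\ast$ |
|---|---|---|---|---|---|
| $u_G,\ u_G$ | yes | no | no | no | no |
| $u_G,\ \Sigma_G$ | yes | yes | no | no | no |
| $\Sigma_G,\ u_G$ | yes | no | yes | no | no |
| $\Sigma_G,\ \Sigma_G$ | yes | yes | yes | yes | no |

These four answers therefore determine how an agent who follows an associative rule combines any two models.

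**Example 1** *Take two vacuous coins. The first four rules give the vacuous joint family. Under the complete product, $\{\frac34-\mathbb I_{\{HH\}},\frac34-\mathbb I_{\{TT\}}\}$ is a desirable gamble set, because in each member of the family one of $HH$ and $TT$ has upper probability at most $\frac12$. Neither gamble is desirable by itself. So this rule turns binary marginals into a non-binary joint model.*

**Example 2** *Associativity cannot be dropped. For $0<t<1$, the Minkowski combination $t(C\bowtie C')+(1-t)(C\odot C')$ has marginals $C$ and $C'$ and commutes with maps. This gives a continuum of further product rules.*

**Why There Are No Others** Call a rule *forward dependent* if some $p\boxtimes\Sigma_{\mathscr Y}$ contains a mass function that does not factorize, and *backward dependent* if some $\Sigma_{\mathscr X}\boxtimes q$ does. The first step does not use associativity. Its last claim is related to the agreement of strong and epistemic credal networks whose only imprecise nodes are vacuous roots [12].

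**Lemma 13** *Every product rule satisfies $\ast\subseteq\boxtimes\subseteq{\bowtie}$. If it is not backward dependent, then $\boxtimes\subseteq\triangleright$. If it is neither forward nor backward dependent, then $\boxtimes\subseteq\odot$.*

Associativity allows any dependence, however weak, to be used repeatedly. The law of large numbers then turns it into perfect dependence.

**Lemma 14** *If $\boxtimes$ is associative and $\boxtimes\subseteq\triangleright$, then $\boxtimes=\ast$ or $\odot\subseteq\boxtimes$.*

**Lemma 15** *If $\boxtimes$ is associative and forward dependent, then $\Delta_G\in u_G\boxtimes\Sigma_G$ for every $G$. If in addition $\odot\subseteq\boxtimes$ and $\boxtimes$ is not backward dependent, then $\triangleright\subseteq\boxtimes$.*

When both directions of dependence are allowed, moving a bracket produces a loop in which the unknown parameter of each factor depends on the die of the other. Such a loop can be used to correlate two fair dice.

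**Lemma 16** *If $\boxtimes$ is associative and both forward and backward dependent, then $\boxtimes={\bowtie}$.*

The classification also applies to operations that are defined only for credal sets, or equivalently for coherent lower previsions.

**Corollary 17** *Exactly four operations assign to every pair of credal sets a joint credal set with those marginals, commute with marginalization as in R2, and are associative. They are $\bowtie$, $\triangleright$, $\triangleleft$ and $\odot$.*

In particular, the strong product is the only such operation that is symmetric and does not allow two fair coins to be perfectly correlated.

## 6. Comparison with Epistemic Independence and S-Independence

Call a product rule *independent* if all its values are epistemically independent.

**Theorem 18 (Independent rules)** *Every independent product rule, associative or not, satisfies $\ast\subseteq\boxtimes\subseteq\odot$, and therefore*
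$$\sup\{\mu:\{f-\mu\}\in K\boxtimes K'\}=\min\{E_{p\otimes q}(f):p\in\mathbf C(K),\ q\in\mathbf C(K')\}.$$
*Up to equivalence there are exactly two associative independent rules, $\odot$ and $\ast$. Each has a version whose values have marginals exactly $K$ and $K'$ and satisfy the stronger requirement of Definition 2.*

So under R2, epistemic independence already forces the buying prices of the strong product. The independent natural extension of lower previsions is associative but differs from the strong product [9], so it violates R2.

Following [6, 15], $X$ is *S-irrelevant* to $Y$ under $K$ if
$$\Big\{f_E-\sum_{E'\in\mathscr P}\mathbb I_{E'}f_{E'}+\varepsilon:E\in\mathscr P\Big\}\in K$$
for all partitions $\mathscr P$ of $\mathscr X$, all gambles $f_E$ on $\mathscr Y$ and all $\varepsilon>0$. *S-independence* is S-irrelevance in both directions. For individual models, epistemic independence does not imply it [16, Example 4]. For rules applied to E-admissible marginals, it does.

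**Corollary 19** *Let $\boxtimes$ be an independent rule, or an associative rule other than $\bowtie$. Then $K_{\mathscr M}\boxtimes K_{\mathscr M'}\simeq K_{\{p\otimes q\,:\,p\in\mathscr M,\,q\in\mathscr M'\}}$, and $X$ and $Y$ are S-independent under $K_{\mathscr M}\boxtimes K_{\mathscr M'}$.*

**The Independent Natural Extension** The model $K\otimes K'$ of [16] is the smallest one that contains $\{\mathbb I_Ef:f\in A\}$ for every $A$ in either marginal and every non-empty event $E$ about the other variable. Its binary counterpart $D\otimes D'$ is the positive hull of the gambles $\mathbb I_{\{y\}}f$ and $\mathbb I_{\{x\}}g$ with $f\in D$ and $g\in D'$, which is coherent [8, Theorem 19].

**Example 3** *Let $\mathscr M$ consist of the coins with probability of heads $\frac14$, $\frac12$ and $\frac34$. Let $P(HH)=P(TT)=\frac38$ and $P(HT)=P(TH)=\frac18$. All marginals and conditionals of $P$ lie in $\mathscr M$, so $K_{\mathscr M}\otimes K_{\mathscr M}\subseteq K_{\{P\}}$.*

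*With $g:=\mathbb I_{\{Y=H\}}-\frac38$ we have $\{g,-g\}\in K_{\mathscr M}$. Hence $A:=\{\mathbb I_{\{X=T\}}g,-\mathbb I_{\{X=H\}}g\}$ meets $D\otimes D'$, and belongs to $K_D\otimes K_{D'}$, for all $D,D'\in\mathbf D(K_{\mathscr M})$. But the elements of $A$ have $P$-expectations $-\frac1{16}$ and $-\frac3{16}$. So $A\notin K_{\mathscr M}\otimes K_{\mathscr M}$, even after adding a small $\varepsilon$. By Proposition 8(4), $\otimes$ is not a product rule.*

The example also shows that the representation claimed in Theorem 20 of the conference paper [16], and its Proposition 22, do not hold as stated: which element of a gamble set is desirable may change with the conditioning event. None of our results relies on those statements.

## 7. Discussion

Among the many ways of combining imprecise models, two structural requirements leave five. Four are familiar from credal sets and are applied to the representing binary models one pair at a time. The fifth is available only to choice functions. An agent who accepts R2, R3 and epistemic independence has a single decision left: whether ignorance about each of two coins amounts to ignorance about the pair. If it does, her rule is the strong product. If it does not, it is the complete product.

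Our classification concerns finite spaces and ignores infinitesimal preferences. We do not know which rules satisfy R1–R3 with equality on all coherent models. It would also be interesting to classify conditional products, where the two factors share a variable, as is done for precise probabilities in [2].

## Supplementary Material: Proofs

**Proof of Proposition 5.** Since gamble sets are finite and $\underline E_C(f)$ is continuous and antitone in $C$, the collection $\mathbf C(K)$ is a family. It contains $C(D)$ for all $D\in\mathbf D(K)$, and marginals of its members belong to $\mathbf C(\operatorname{marg}_XK)$.

For the converse inclusions in (1) and (4), let $\pi$ be the identity or the projection on $\mathscr X$, and let $C$ belong to $\mathbf C(K)$ or $\mathbf C(\operatorname{marg}_XK)$, respectively. No finite subset of $\mathscr N:=\{f\circ\pi:\underline E_C(f)<0\}$ belongs to $K$, so each is disjoint from some $D\in\mathbf D(K)$. Each condition defining $\mathbf D(K)$ concerns the membership of finitely many gambles, so $\mathbf D(K)$ is compact in the product topology. Hence some $D\in\mathbf D(K)$ is disjoint from all of $\mathscr N$. Equation (1) gives $\underline E_{\pi C(D)}\le\underline E_C$, so $C\subseteq\pi C(D)$. Thus $C$ is the image of the credal subset $C(D)\cap\pi^{-1}C$ of $C(D)$.

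For (2), let $C\in\mathbf C(K)$ and let $\Phi$ be a finite $\delta$-net in $[0,1]^{\mathscr X}$ for the supremum norm. The set $\{f-\underline E_C(f)-\delta:f\in\Phi\}$ is not in $K$, so it is disjoint from some $D\in\mathbf D$. Then $\underline E_{C(D)}\le\underline E_C+3\delta$ on $[0,1]^{\mathscr X}$. Letting $\delta\to0$ along a suitable sequence shows that $C$ is included in a limit of sets $C(D)$ with $D\in\mathbf D$.

For (3), if $K_1\simeq K_2$ then letting $\varepsilon\to0$ gives $\mathbf C(K_1)=\mathbf C(K_2)$. Conversely, suppose the families agree, and take $A\in K_1$ and $D\in\mathbf D(K_2)$. Some $f\in A$ has $\underline E_{C(D)}(f)\ge0$, so $f+\varepsilon\in D$. The other direction is symmetric. ∎

**Proof of Proposition 7.** We first show that $K_1\simeq K_2$ implies $K_1\boxtimes K'\simeq K_2\boxtimes K'$. For $D_1\in\mathbf D(K_1)$, Proposition 5 provides $D_2\in\mathbf D(K_2)$ with $C(D_1)\subseteq C(D_2)$. Let $D^*$ be the cone of gambles on $\mathscr X\times\mathscr X$ of the form
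$$a(X_1)+b(X_2)+c+\lambda(\varepsilon-\mathbb I_{\{X_1\ne X_2\}}).$$
Here $a\in D_1\cup\{0\}$, $b\in D_2\cup\{0\}$, $c\ge0$ is a gamble, $\lambda\ge0$, $\varepsilon>0$, and $a,b,c,\lambda$ are not all zero.

If such a gamble equals $f(X_1)$, then $f\in D_1$:

- If $\lambda>0$, restricting to the diagonal gives $f\ge a+b+\lambda\varepsilon$, so $\underline E_{C(D_1)}(f)>0$.
- If $\lambda=0$ and $b\ne0$, then $f\ge a+\max b$ with $\max b>0$.
- If $\lambda=0$ and $b=0$, then $f=a+c$ with $a$ or $c$ non-zero.

In particular $0\notin D^*$, so $D^*$ is coherent. Its first marginal is $D_1$. Its second marginal includes $D_2$ and so belongs to $\mathbf D(K_2)$. The set $C(D^*)$ is concentrated on the diagonal.

Repeat the construction with the roles of the coordinates exchanged, starting from each element of $\mathbf D(K_2)$. Let $K^*$ be represented by all the cones so obtained. Its marginals are exactly $K_1$ and $K_2$. By Proposition 5 and R1, $X_1=X_2$ almost surely throughout $\mathbf C(K^*\boxtimes K')$. The $(X_1,Y)$- and $(X_2,Y)$-marginals of this family therefore coincide, and R2 gives the claim.

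The second argument is treated in the same way, so the operation on families is well defined. By R1 and R2 it has the right marginals and satisfies Equation (2) for coordinate projections. For a general $\varphi$, let $\gamma(x):=(x,\varphi(x))$. The two marginals of $\gamma\mathbf F\boxtimes\mathbf F'$ in R2 are $\mathbf F\boxtimes\mathbf F'$ and $\varphi\mathbf F\boxtimes\mathbf F'$. Since all its members are concentrated on the graph of $\varphi$, the second is the image of the first under $\varphi\times\mathrm{id}$. The same argument handles $\psi$.

For the converse, take $K\boxtimes K':=K_{\mathbf C(K)\boxtimes\mathbf C(K')}$, or any other model with the same family. Proposition 5 gives R1, R2 and the claim about associativity. ∎

**Proof of Proposition 8.** (1) Let $\mathbf B$ be the family of all sets $\delta_i\otimes B$ on $\{1,2\}\times\mathscr X^2$, where $B$ is a credal set with first marginal in $\mathbf F_1$ and second marginal in $\mathbf F_2$. The four maps that send $(i,x_1,x_2)$ to $x_1$, $x_2$, $x_i$ and $x_{3-i}$ take $\mathbf B$ to $\mathbf F_1$, $\mathbf F_2$, $\mathbf F_1\cup\mathbf F_2$ and $\mathbf F_1\cup\mathbf F_2$, respectively. On any $S\in\mathbf B\boxtimes\mathbf F'$, the label $i$ has a single value. So the images of $S$ under the first two maps are, in some order, its images under the last two. Collect these images over all $S$ and apply Equation (2).

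(2) Let $\mathbf B$ be the family of credal sets on $\mathscr X^2$ whose marginals lie in $\mathbf F_1$ and $\mathbf F_2$ and whose elements satisfy $P(X_1\ne X_2)\le\delta$. Mass functions at distance at most $\delta$ have a coupling of this kind. So the first marginal of $\mathbf B$ is all of $\mathbf F_1$, while the second is included in $\mathbf F_2$. Each member of $\mathbf F_1\boxtimes\mathbf F'$ is thus the $(X_1,Y)$-marginal of some $S\in\mathbf B\boxtimes\mathbf F'$. The $(X_2,Y)$-marginal of $S$ is within $\delta$ of it, and belongs to $\mathbf F_2\boxtimes\mathbf F'$ by monotonicity.

(3) Write $\kappa(\cdot|x)$ as the law of $h(x,U)$, where $U$ has law $r$ on a finite set $\mathscr U$. Take $S\in\mathbf F\boxtimes\mathbf F'$ and $P_1,\dots,P_m\in S$, and let $\mathbf F_k:=\{C\otimes r^{\otimes k}:C\in\mathbf F\}$. By Equation (2), $S$ is the marginal of some $S_k\in\mathbf F_k\boxtimes\mathbf F'$. Choose $Q_a\in S_k$ with marginal $P_a$.

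Under $Q_a$, the extra coordinates $U_1,\dots,U_k$ are independent with law $r$. For fixed $w$, the variables $\mathbb I_{\{U_\ell=w\}}-r(w)$ are therefore orthogonal, with norm at most one. Bessel's inequality gives
$$\sum_{\ell=1}^k\big(Q_a(X=x,Y=y,U_\ell=w)-P_a(x,y)r(w)\big)^2\le1.$$
Summing over $a,x,y,w$, we find one $\ell$ for which all these squares are at most $m|\mathscr X||\mathscr Y||\mathscr U|/k$.

The map $(x,w_1,\dots,w_k)\mapsto h(x,w_\ell)$ takes $\mathbf F_k$ to $\kappa\mathbf F$. So the convex hull of the images of the $Q_a$ belongs to $\kappa\mathbf F\boxtimes\mathbf F'$. As $k\to\infty$ it converges to $(\kappa\times\mathrm{id})\operatorname{conv}\{P_1,\dots,P_m\}$. Families are closed and $S$ is a limit of such polytopes, so the claim follows.

(4) By Proposition 5(2) and compactness, $\mathbf C(K)\subseteq_\delta{\downarrow}\{C(D):D\in\mathbf D_\delta\}$ for some finite $\mathbf D_\delta\subseteq\mathbf D$, and similarly for $K'$. By (1) and (2), $\mathbf C(K\boxtimes K')$ is then the smallest family including all $C(D)\boxtimes C(D')=\mathbf C(K_D\boxtimes K_{D'})$. By Proposition 5, so is the family of the stated intersection. ∎

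**Proof of Lemma 9.** The second hypothesis implies the first by Equation (2). Given $\mathbf F$ and $\delta>0$, finitely many rational polytopes generate a family $\mathbf F_\delta$ with $\mathbf F\subseteq_\delta\mathbf F_\delta\subseteq_\delta\mathbf F$. Choose $\mathbf F'_\delta$ similarly. Proposition 8 gives
$$\mathbf F\boxtimes_1\mathbf F'\subseteq_{2\delta}\mathbf F_\delta\boxtimes_1\mathbf F'_\delta\subseteq\mathbf F_\delta\boxtimes_2\mathbf F'_\delta\subseteq_{2\delta}\mathbf F\boxtimes_2\mathbf F'.$$
Let $\delta\to0$ and use compactness. ∎

**Proof of Proposition 11.** We use Proposition 7. The conditions in Definition 10 are preserved under limits, so all five operations yield families, and these have the right marginals.

Equation (2) is immediate for $\odot$ and $\ast$. For $\bowtie$ and $\triangleright$, the inclusion $(\varphi\times\psi)(C\circ C')\subseteq\varphi C\circ\psi C'$ is clear, using convexity of $C'$ for $\triangleright$. Conversely, a mass function $Q$ with marginals $\varphi p$ and $\psi q$ is the image of $Q(\varphi(x),\psi(y))\,p(x|\varphi(x))\,q(y|\psi(y))$, which has marginals $p$ and $q$. Similarly, $(\varphi p)(z)\,(\psi q_z)(w)$ is the image of $p(x)q_{\varphi(x)}(y)$.

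For associativity, the two bracketings of three credal sets both give:

- for $\bowtie$, all mass functions with marginals in the three sets;
- for $\triangleright$, all mass functions $p(x)q_x(y)r_{x,y}(z)$ with factors in the three sets;
- for $\odot$, the convex hull of the triple products.

These identities pass to families by monotonicity, and $\triangleleft$ is symmetric to $\triangleright$. For $\ast$, both bracketings give all products of a member of one family with a mass function from each of the other two. ∎

**Proof of Lemma 13.** The inclusion $\boxtimes\subseteq{\bowtie}$ restates the condition on marginals. That condition also shows that the product of $\mathbf F$ with the family on a one-point space is a copy of $\mathbf F$. Applying the kernel that sends the point to $q\in\mathbf F'$ gives $C\otimes q\in\mathbf F\boxtimes q\subseteq\mathbf F\boxtimes\mathbf F'$ for all $C\in\mathbf F$. By symmetry, $\ast\subseteq\boxtimes$.

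Suppose the rule is not backward dependent, and let $P\in C\boxtimes W(G,J)$ with $G=\mathbb Z_N$. For any $s\colon J\to G$, the map $(a,j)\mapsto a-s(j)$ takes $W(G,J)$ to $u_G$. The corresponding image of $P$ lies in $\Sigma_{\mathscr X}\boxtimes u_G$ and so factorizes. Hence
$$\sum_{j\in J}P(x,s(j),j)=P_X(x)/N.$$
Changing one value of $s$ at a time shows that $P(x,a,j)$ does not depend on $a$. Thus $P\in C\triangleright W(G,J)$, and Lemma 9 gives $\boxtimes\subseteq\triangleright$.

If the rule is not forward dependent either, take $C=W(G',J')$. Then $P(a',j',a,j)$ depends on neither $a'$ nor $a$. So $P$ is a mixture of the mass functions $(u_{G'}\otimes\delta_{j'})\otimes(u_G\otimes\delta_j)$, and Lemma 9 gives $\boxtimes\subseteq\odot$. ∎

The next two proofs use a consequence of the weak law of large numbers:

**(L)** If $(r_v)_{v\in\mathscr V}$ are finitely many distinct mass functions on $\mathscr Y$, there are maps $\varphi_k\colon\mathscr Y^k\to\mathscr V$ with $\varphi_k(r_v^{\otimes k})\to\delta_v$ for all $v$.

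Indeed, let $\varphi_k$ select a $v$ for which $r_v$ is closest to the empirical distribution.

**Proof of Lemma 14.** Suppose first that all mass functions in all $\Sigma_{\mathscr X}\boxtimes\Sigma_{\mathscr Y}$ factorize. By monotonicity, so do all elements of any $S\in\mathbf F\boxtimes\mathbf F'$. The midpoint of $p\otimes q$ and $p'\otimes q'$ differs from the product of its marginals by $\frac14(p-p')\otimes(q-q')$. Any two elements of $S$ therefore share a factor. If two of them have different first factors, they share their second factor, and so does every other element. Hence $S$ has a precise marginal and belongs to $\mathbf F\ast\mathbf F'$. By Lemma 13, $\boxtimes=\ast$.

Otherwise, some $P\in\Sigma_{\mathscr X}\boxtimes\Sigma_{\mathscr Y}$ has two different conditionals $P(\cdot|x_0)$ and $P(\cdot|x_1)$, where $x_0$ and $x_1$ have positive probability. Let $R$ be the segment between them. Call a credal set $B$ on a space $\mathscr V$ *good* if $B\odot\Sigma_{\mathscr Z}\in\Sigma_{\mathscr V}\boxtimes\Sigma_{\mathscr Z}$ for every $\mathscr Z$. Images of good sets under maps are good, and so are limits of good sets.

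*The segment $R$ is good.* By Lemma 13, associativity and the hypothesis,
$$P\otimes\Sigma_{\mathscr Z}\in(\Sigma_{\mathscr X}\boxtimes\Sigma_{\mathscr Y})\boxtimes\Sigma_{\mathscr Z}\subseteq{\downarrow}\{\Sigma_{\mathscr X}\triangleright T:T\in\Sigma_{\mathscr Y}\boxtimes\Sigma_{\mathscr Z}\}.$$
So a single $T\in\Sigma_{\mathscr Y}\boxtimes\Sigma_{\mathscr Z}$ contains $P(\cdot|x_i)\otimes\delta_z$ for $i=0,1$ and all $z$. By convexity, it includes $R\odot\Sigma_{\mathscr Z}$.

*If $B$ is good, so is $B\odot R$.* The polytope $T:=R\odot\Sigma_{\mathscr Z}$ equals $\lambda\Sigma_J$ for some kernel $\lambda$. Apply Proposition 8(3) to $B\odot\Sigma_J\in\Sigma_{\mathscr V}\boxtimes\Sigma_J$ to find
$$B\odot T\in\Sigma_{\mathscr V}\boxtimes T\subseteq\Sigma_{\mathscr V}\boxtimes(\Sigma_{\mathscr Y}\boxtimes\Sigma_{\mathscr Z})=(\Sigma_{\mathscr V}\boxtimes\Sigma_{\mathscr Y})\boxtimes\Sigma_{\mathscr Z}\subseteq\Sigma_{\mathscr V\times\mathscr Y}\boxtimes\Sigma_{\mathscr Z}.$$
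Since $B\odot T=(B\odot R)\odot\Sigma_{\mathscr Z}$, the claim follows.

All strong powers $R^{\odot k}$ are therefore good. Given $\mathscr V$, choose distinct $r_v\in R$. By (L), the good sets $\varphi_kR^{\odot k}$ converge to $\Sigma_{\mathscr V}$. Hence $\Sigma_{\mathscr V}\odot\Sigma_{\mathscr Z}\in\Sigma_{\mathscr V}\boxtimes\Sigma_{\mathscr Z}$ for all $\mathscr V$ and $\mathscr Z$. Every polytope is the image of a simplex under a kernel, so Proposition 8(3) gives $C\odot C'\in C\boxtimes C'$ for all polytopes. Now apply Lemma 9. ∎

**Proof of Lemma 15.** Call a kernel $\lambda$ from $G$ to a space $\mathscr Z$ *allowed* if the mass function $u_G(a)\lambda(z|a)$ belongs to $u_G\boxtimes\Sigma_{\mathscr Z}$.

*Some allowed kernel has distinct rows.* Take $P\in p\boxtimes\Sigma_{\mathscr Y}$ with $P(\cdot|x_0)\ne P(\cdot|x_1)$ and $p(x_0),p(x_1)>0$. Choose small distinct reals $(t_a)_{a\in G}$ with sum zero. Consider a Markov chain $U\to X\to Y$ in which $U$ has law $u_G$, the law of $X$ given $U=a$ is $p+t_a(\delta_{x_0}-\delta_{x_1})$, and $(X,Y)$ has law $P$. Applying Proposition 8(3) to the conditional law of $U$ given $X$ shows that the law of $(U,Y)$ belongs to $u_G\boxtimes\Sigma_{\mathscr Y}$. The rows of its kernel are $P_Y+t_a(P(\cdot|x_0)-P(\cdot|x_1))$, which are distinct.

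*If $\lambda$ and $\lambda'$ are allowed, so is $\lambda(z|a)\lambda'(z'|a)$.* Let $Q(a,z):=u_G(a)\lambda(z|a)$. Apply the kernel $a\mapsto\delta_a\otimes\lambda(\cdot|a)$ to the first coordinate of $u_G(a)\lambda'(z'|a)$. The result $u_G(a)\lambda(z|a)\lambda'(z'|a)$ belongs to
$$Q\boxtimes\Sigma_{\mathscr Z'}\subseteq(u_G\boxtimes\Sigma_{\mathscr Z})\boxtimes\Sigma_{\mathscr Z'}=u_G\boxtimes(\Sigma_{\mathscr Z}\boxtimes\Sigma_{\mathscr Z'})\subseteq u_G\boxtimes\Sigma_{\mathscr Z\times\mathscr Z'}.$$

Now repeat the kernel with distinct rows $k$ times, apply the maps of (L), and let $k\to\infty$. This gives $\Delta_G\in u_G\boxtimes\Sigma_G$.

For the second claim, let $C$ and $C'$ be rational polytopes. Write $C=\varphi(\Sigma_I\otimes u_G)$, and let $p_i:=\varphi(\delta_i\otimes u_G)$. Let $J$ be the set of maps from $G$ to the vertices of $C'$. By Lemma 13 and associativity,
$$B:=\Delta_G\otimes\Sigma_J\in(u_G\boxtimes\Sigma_G)\boxtimes\Sigma_J\subseteq u_G\boxtimes\Sigma_{G\times J}.$$
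Using $\odot\subseteq\boxtimes$, then associativity, and then the absence of backward dependence, we get
$$\Sigma_I\odot B\in\Sigma_I\boxtimes(u_G\boxtimes\Sigma_{G\times J})=(\Sigma_I\boxtimes u_G)\boxtimes\Sigma_{G\times J}\subseteq(\Sigma_I\otimes u_G)\boxtimes\Sigma_{G\times J}.$$
Apply $\varphi$ on the left and the kernel $(a,j)\mapsto j(a)$ on the right. This yields a member $S$ of $C\boxtimes C'$.

Given $i$ and vertices $(q_x)_{x\in\mathscr X}$ of $C'$, let $j(a):=q_{\varphi(i,a)}$. The image of $\delta_i\otimes\Delta_G\otimes\delta_j$ is then $p_i(x)q_x(y)$. These mass functions have convex hull $C\triangleright C'$, so $C\triangleright C'\subseteq S$. Now apply Lemma 9. ∎

**Proof of Lemma 16.** We write $\langle\cdots\rangle$ for the joint law of the listed variables, with semicolons separating the factors of a product. Let $T(G,H):=u_G\bowtie\Sigma_H$, so that every member of $u_G\boxtimes\Sigma_H$ is included in $T(G,H)$. Every kernel is a mixture of maps, and hence
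$$T(G,H)=\mathrm{ev}\,W(G,H^G),\qquad\text{where }\mathrm{ev}(a,i):=(a,i(a)).\tag{3}$$

*Step 1: $\Delta_H\in u_H\boxtimes u_H$ for $H=\mathbb Z_m$.* Let $G=\mathbb Z_N$ with $N$ a multiple of $m$. Let $U$ and $V$ be independent and uniform on $G$ and $H$, respectively.

The mirror image of Lemma 15 gives $\langle U;U\rangle\in\Sigma_G\boxtimes u_G$. By Proposition 8(3),
$$Q:=\langle V,U;U\rangle\in W(H,G)\boxtimes u_G.$$
Lemma 15 for the set $H\times G$, followed by Equation (2), gives $\langle V,U,U;V\rangle\in Q\boxtimes\Sigma_H$. By monotonicity and associativity,
$$\langle V,U;U,V\rangle\in W(H,G)\boxtimes(u_G\boxtimes\Sigma_H)\subseteq W(H,G)\boxtimes T(G,H).$$
By Equations (2) and (3), we can adjoin a random map $I\in H^G$ with $I(U)=V$ such that
$$\langle V,U;U,I\rangle\in W(H,G)\boxtimes W(G,H^G).$$
The condition on the second marginal shows that $I$ is independent of $U$.

For each $t\in H^G$, choose $t^\flat\in H^G$ that takes every value equally often and differs from $t$ on a fraction $d(tu_G,u_H)$ of $G$. This is done by reassigning the surplus points of over-represented values. For $s\in H^G$, the maps
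$$(v,a)\mapsto v+s(a)\qquad\text{and}\qquad(a,i)\mapsto(i+s)^\flat(a)$$
take $W(H,G)$ and $W(G,H^G)$, respectively, to $u_H$. Since $V=I(U)$, it follows that
$$\big\langle(I+s)(U);(I+s)^\flat(U)\big\rangle\in u_H\boxtimes u_H.$$
As $I$ and $U$ are independent, the two coordinates differ with probability $E\,d((I+s)u_G,u_H)$.

Average this probability over all $s$. For each value of $I$, the map $I+s$ is then uniform on $H^G$. So the average is the expected distance between $u_H$ and the empirical distribution of $N$ independent draws from $u_H$. Each relative frequency has variance at most $1/(mN)$, so this is at most $\frac12\sqrt{m/N}$. Choose an $s$ that does no worse than the average, and let $N\to\infty$. This gives $\Delta_H\in u_H\boxtimes u_H$.

*Step 2: from mass functions to credal sets.* Now let $U$ be uniform on $H$, and put $u:=u_H$, $W:=W(H,H)$ and $T:=T(H,H)$. For expressions in $U$ and a parameter $j\in H$, let $[\cdots]$ be the convex hull, over $j$, of their joint laws. We need the following observation, which holds in either argument.

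(†) *If $S\in\mathbf F\boxtimes T$ is the convex hull of laws $P_j$ under which the last coordinate is almost surely $j$, then $S\in\mathbf F\boxtimes W$.*

To see this, use Equations (2) and (3) to lift $S$ to some $S'\in\mathbf F\boxtimes W(H,H^H)$. Choose $P'_j\in S'$ with image $P_j$. Under $P'_j$, the random map is independent of its uniform argument and almost surely takes the value $j$ there. It is therefore almost surely the constant map $j$. Hence $(a,i)\mapsto(a,i(0))$ also takes $P'_j$ to $P_j$. Since this map takes $W(H,H^H)$ to $W$, (†) follows.

By Step 1, Lemma 13 and associativity, $[U;U;j]\in(u\boxtimes u)\boxtimes\Sigma_H\subseteq u\boxtimes T$. So (†) gives
$$S_1:=[U;U,j]\in u\boxtimes W.$$
The map $(a,j)\mapsto(a-j,j)$ preserves $W$, so $[U+j;U,j]=[U;U-j,j]$ also belongs to $u\boxtimes W$. The map $(a,j)\mapsto(a,a,j)$ takes $W$ to $S_1$, and therefore
$$[U+j;U;U,j]\in u\boxtimes S_1\subseteq u\boxtimes(u\boxtimes W)=(u\boxtimes u)\boxtimes W.$$
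The map $(b,a)\mapsto(a,b-a)$ takes every member of $u\boxtimes u$ into $T$. Hence $[U,j;U,j]\in T\boxtimes W$, and (†) gives
$$[U,j;U,j]\in W\boxtimes W.$$

Finally, let $C$ and $C'$ be rational polytopes. Then $C\bowtie C'$ is a rational polytope. For a suitable $m$, it is therefore the image of $W$ under a map $(\varphi,\psi)\colon H^2\to\mathscr X\times\mathscr Y$. Thus
$$C\bowtie C'=(\varphi\times\psi)[U,j;U,j]\in\varphi W\boxtimes\psi W=C\boxtimes C'.$$
Lemmas 9 and 13 complete the proof. ∎

**Proof of Theorem 12.** If the rule is both forward and backward dependent, it is $\bowtie$ by Lemma 16.

Otherwise, note that exchanging the two arguments and the two coordinates preserves the axioms and interchanges $\triangleright$ and $\triangleleft$. So we may assume that the rule is not backward dependent. Lemma 13 gives $\boxtimes\subseteq\triangleright$, and then Lemma 14 gives $\boxtimes=\ast$ or $\odot\subseteq\boxtimes$. In the latter case, the rule is $\triangleright$ by Lemma 15 if it is forward dependent, and $\odot$ by Lemma 13 if it is not.

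The table in Section 5 shows that the five rules are distinct. ∎

**Proof of Corollary 17.** The four operations qualify by the proof of Proposition 11. Let $\circ$ be any operation that qualifies. The graph argument in the proof of Proposition 7 shows that it commutes with all maps.

It is continuous. If $C_1$ and $C_2$ are within Hausdorff distance $\delta$, then $\{P\in C_1\bowtie C_2:P(X_1\ne X_2)\le\delta\}$ has marginals $C_1$ and $C_2$. Taking its product with $C'$ shows that $C_1\circ C'$ and $C_2\circ C'$ are within distance $\delta$.

It is monotone. Let $C_1\subseteq C_2$ and $B:=\Sigma_{\{1,\dots,k\}}\odot C_1\odot C_2$. For $0\le\ell\le k$, let $\varphi_\ell(i,x_1,x_2)$ be $x_2$ if $i=\ell$ and $x_1$ otherwise. Then $\varphi_0B=C_1$, and $\varphi_\ell B=C_2$ for $\ell\ge1$. Any element of $C_1\circ C'$ is $(\varphi_0\times\mathrm{id})P$ for some $P\in B\circ C'$. Some label $\ell\ge1$ has $P$-probability at most $1/k$, so this element is within $1/k$ of $(\varphi_\ell\times\mathrm{id})P\in C_2\circ C'$. Let $k\to\infty$.

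Both arguments also apply on the right. Hence $\mathbf F\circ\mathbf F':={\downarrow}\{C\circ C':C\in\mathbf F,\ C'\in\mathbf F'\}$ is an associative operation on families of the kind described in Proposition 7. By Theorem 12 it is one of the five. It is not $\ast$, because the complete product of two vacuous coins has no largest member. ∎

**Proof of Theorem 18.** Let the rule be independent, and let $P\in p\boxtimes\Sigma_{\mathscr Y}=\mathbf C(K_{\{p\}}\boxtimes K')$, with $K'$ vacuous. If $E_p(f)>0$, then $\{f\}\in K_{\{p\}}\boxtimes K'$ by R1. By independence, so is $\{\mathbb I_{\{y\}}f\}$, whence $E_P(\mathbb I_{\{y\}}f)\ge0$. Applying this to $\pm f+\varepsilon$ shows that $E_P(\mathbb I_{\{y\}}f)=0$ whenever $E_p(f)=0$. Thus $P$ factorizes.

So the rule is not forward dependent, and by symmetry not backward dependent. Lemma 13 gives $\ast\subseteq\boxtimes\subseteq\odot$. By Equation (1) and Proposition 5(1), the supremum in the statement is the minimum of $E_P(f)$ over $P\in\mathbf C(K\boxtimes K')$. For both $\ast$ and $\odot$, this minimum is the stated one. If the rule is associative, Theorem 12 leaves only these two.

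It remains to construct the exact versions. A coherent $M$ is maximal if and only if it contains $f$ or $-f$ for every $f\ne0$, and every coherent $D$ is the intersection of the maximal sets that include it [10]. For maximal $M$, Equation (1) shows that $C(M)$ is a singleton. Every $p\in C(D)$ arises in this way from a maximal $M\supseteq D$: extend the coherent set $D\cup\{f:E_p(f)>0\}$.

Following [8], let
$$D\odot D':=\bigcap\{M\otimes M':M\supseteq D\text{ and }M'\supseteq D'\text{ maximal}\}.$$
For a gamble $f$ on $\mathscr X$ and a non-empty $E\subseteq\mathscr Y$, maximality and coherence give $\mathbb I_Ef\in M\otimes M'\Leftrightarrow f\in M$. Hence
$$\mathbb I_Ef\in D\odot D'\Leftrightarrow f\in D,\tag{4}$$
and symmetrically in the other variable. If $C(M)=\{p\}$ and $C(M')=\{q\}$, the argument of the first paragraph shows that $C(M\otimes M')=\{p\otimes q\}$. By Equation (1), it follows that $C(D\odot D')=C(D)\odot C(D')$.

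Let $K\odot K'$ be represented by all $D\odot D'$ with $D\in\mathbf D(K)$ and $D'\in\mathbf D(K')$. Let $K\ast K'$ be represented by those for which $D$ or $D'$ is maximal. Since $\mathbf D(K)$ and $\mathbf D(K')$ are closed under coherent supersets, Proposition 5 shows that these models have families $\mathbf C(K)\odot\mathbf C(K')$ and $\mathbf C(K)\ast\mathbf C(K')$.

Every $D\in\mathbf D(K)$ occurs in both representations. So by Equation (4), $\{\mathbb I_{E_f}f:f\in A\}$ belongs to either model if and only if $A\in K$, and symmetrically for $K'$. This gives both the exact marginals and the stronger requirement. ∎

**Proof of Corollary 19.** By Proposition 5(2), $\mathbf C(K_{\mathscr M})$ consists of the singletons from the closure of $\mathscr M$. On families of singletons, each of $\triangleright$, $\triangleleft$, $\odot$ and $\ast$ gives the family of all $\{p\otimes q\}$. The equivalence therefore follows from Theorems 12 and 18.

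Every $D$ in $\mathbf D(K_{\mathscr M}\boxtimes K_{\mathscr M'})$ thus has $C(D)=\{p\otimes q\}$ for some $p$ and $q$. Given a partition $\mathscr P$ and gambles $f_E$, choose $E$ with $E_q(f_E)$ largest. Then $f_E-\sum_{E'\in\mathscr P}\mathbb I_{E'}f_{E'}+\varepsilon$ has expectation at least $\varepsilon$ under $p\otimes q$, so it belongs to $D$. Hence $X$ is S-irrelevant to $Y$, and the other direction is symmetric. ∎
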